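\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,breaklinks]{hyperref}

\numberwithin{equation}{section}
\setlist{itemsep=3pt,parsep=0pt,topsep=2pt,partopsep=0pt}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\Pmenu}{P^{\mathrm{menu}}}
\newcommand{\Pprop}{P^{\mathrm{proper}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Scoring Rules and the Price of Unknown Risk Aversion}
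\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liu and Saona find the bounded scoring rules that give an agent with known constant absolute risk aversion \(\theta\) the strongest incentive to buy a signal. With two states, their optimal rules are the certainty equivalents of one lottery rule, so a principal who can pay in lotteries does not need to know \(\theta\). We determine how badly this fails with \(m\geq3\) states. Payments are lotteries on \([0,1]\). The principal knows the information structure, but knows about \(\theta\) only that it lies in \((0,T]\). Her loss is the ratio of the known-\(\theta\) optimum to the incentive she provides, in the worst case over \(\theta\) and over information structures. If the rule must be proper for every \(\theta\in(0,T]\), the least possible loss is \(e^{(3-2\sqrt2)T}\), up to a factor \(O(T^3)\). If the agent may choose from an arbitrary menu, it is
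\[
(1+o(1))\,(m-2)\bigl(1-T^{-1/(m-2)}\bigr)\frac{T}{\log T}
\]
as \(T\to\infty\), uniformly in \(m\). The restriction to proper rules, which is free when risk aversion is known, can thus be exponentially costly when it is not.
\end{abstract}

\section{Introduction}

An expert will investigate a question only if investigating pays. Suppose that the owner of a plant asks an engineer whether it will run normally next year, suffer a minor fault, or suffer a major one. The engineer can carry out a costly inspection, which the owner cannot monitor. She therefore promises a fee that depends on the engineer's forecast and on what later happens. Such a promise is a \emph{scoring rule}, and it is \emph{proper} if an honest forecast is always optimal \citep{Savage1971,GneitingRaftery2007}. The highest inspection cost that the engineer would accept under the rule is its \emph{acquisition incentive}.

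\citet{LiHartlineShanWu2025} maximise this incentive for a risk-neutral agent when payments lie in \([0,1]\). \citet{LiuSaona2026} do so for an agent with constant absolute risk aversion (CARA), whose coefficient \(\theta\) is known to the principal. Their optimal rule depends on \(\theta\), which the owner of the plant is unlikely to know.

With two states, their results remove this difficulty. Their Proposition~3.7 writes the optimal payments, for every \(\theta\), as certainty equivalents of lotteries that do not depend on \(\theta\). A principal who pays those lotteries gives every type of agent the optimal incentive at once. We ask how far this conclusion extends to more states.

Earlier work bears on the question in three ways. First, lottery payments make truthful reporting optimal regardless of risk attitude \citep{Smith1961,Allen1987,Karni2009,HossainOkui2013}. Deterministic payments can achieve little in this direction (\citealp{Lambert2011}; \citealp[Theorem~3.3]{LiuSaona2026}). These results concern what the agent reports. A lottery rule can be truthful for every type and still give some types almost no reason to become informed.

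Second, a principal can let the agent reveal their risk attitude. \citet{ChambersHealyLambert2019} give a two-step procedure that elicits a risk-aversion parameter and a belief. \citet{JullienSalanieSalanie2007} screen CARA agents under moral hazard, and \citet{MillerWagnerZeckhauser2013} separate agents by offering a choice between safe and risky budgets. We use the same idea of self-selection through risk. Our objective is different: every type should receive a large fraction of the acquisition incentive that they would receive if their type were known.

Third, scoring rules have been optimised for a principal who lacks other information. \citet{LiHartlineShanWu2025} study approximation when the prior is unknown, and \citet{ChenYu2021} maximise the worst-case incentive over a set of information structures. In both papers the agent is risk neutral. Here the information structure is known and the risk attitude is not.

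We keep the model of \citet{LiuSaona2026}, with two changes. Payments may be lotteries on \([0,1]\), and the principal knows only that \(0<\theta\leq T\). In unnormalised units, \(T\) is the largest possible coefficient multiplied by the range of payments, so a large \(T\) also describes high stakes. We measure a design by the largest factor by which it falls short of the known-\(\theta\) optimum, and we ask two questions.
\begin{enumerate}
\item How small can this factor be if the agent reports only a belief and every type must be willing to report it truthfully?
\item How small can it be if agents with the same belief may choose different contracts?
\end{enumerate}
When \(\theta\) is known, the revelation principle makes these two classes of designs equivalent.

\paragraph{Main results.}
We answer both questions for every number \(m\geq3\) of states, in the worst case over information structures. For proper rules and \(T\geq6\), the factor lies between \(e^{\alpha T}/60\) and \(81T^3e^{\alpha T}\), where \(\alpha=3-2\sqrt2\approx0.172\) (Theorem~\ref{thm:proper}). The lower bound needs only three states, two signal values and two types. The upper bound is attained by a rule that depends only on the prior and on \(T\), and that is proper for every increasing utility function.

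For arbitrary menus, we determine the factor up to \(1+o(1)\) as \(T\to\infty\), uniformly in \(m\) (Theorem~\ref{thm:menu}). It is asymptotic to \((m-2)T/\log T\) for fixed \(m\), and to \(T\) when \(m/\log T\to\infty\). Screening therefore reduces the loss from exponential to at most linear, but it cannot make the loss bounded. With three states, a loss of order \(T/\log T\) remains even if \(\theta\) is known to lie in \([0.99T,T]\) (Corollary~\ref{cor:narrow}).

The lower bounds cover deterministic payments as a special case. They use rare states and weak signals, and they concern relative losses. The upper bounds use lotteries, and the menu is tailored to the information structure.

Section~\ref{sec:prelim} introduces the model and the tools common to both results. Section~\ref{sec:proper} treats proper rules, Section~\ref{sec:menu} treats menus, and Section~\ref{sec:conclusion} lists some remaining questions.

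\section{Preliminaries}
\label{sec:prelim}

\subsection{Environment and Menus}
There are \(m\) states, with a prior \(p\) of full support. At a private monetary cost, the agent can observe a signal that produces a random posterior \(Q\) with \(\E[Q]=p\). An \emph{information structure} is the distribution of such a posterior. It is known to the principal, and we assume \(\Pr(Q\neq p)>0\). An agent of \emph{type} \(\theta>0\) has utility \(-e^{-\theta z}\) for money \(z\).

A \emph{contract} \(\nu\) specifies a lottery over payments in \([0,1]\) for each state. It is convenient to work with the \emph{shortfall} \(S\), defined as one minus the payment. Let \(B_\theta(\nu)\) be the vector with components
\[
B_{\theta,i}(\nu)=\E_\nu\bigl[e^{\theta S}\mid\text{state }i\bigr]\in[1,e^\theta].
\]
At belief \(q\), type \(\theta\) has certainty equivalent \(1-\theta^{-1}\log(q\cdot B_\theta(\nu))\).

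A \emph{menu} \(\M\) is a set of contracts in which every type has a best contract at every belief. The principal announces a menu, the agent decides whether to observe the signal, and the agent then picks a contract. Write
\[
G_\theta(q)=\min_{\nu\in\M}q\cdot B_\theta(\nu).
\]
A \emph{scoring rule} assigns a contract \(\nu(r)\) to every reported belief \(r\), and its range is the associated menu. It is \emph{\(\theta\)-proper} if \(\nu(q)\) attains \(G_\theta(q)\) for every \(q\).

\subsection{Incentives and the Price of Unknown Risk Aversion}
Under CARA, the highest cost that the agent will pay for the signal is the difference between the certainty equivalents with and without it. Hence the acquisition incentive is
\[
\I_\theta(\M)=\frac1\theta\log\frac{G_\theta(p)}{\E[G_\theta(Q)]}.
\]
We also use the \emph{relative gain} \(R_\theta=1-\E[G_\theta(Q)]/G_\theta(p)\), which satisfies
\begin{equation}
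0\leq R_\theta\leq\theta\,\I_\theta=-\log(1-R_\theta)\leq\frac{R_\theta}{1-R_\theta}.
\label{eq:R}
\end{equation}

Let \(\OPT_\theta\) be the largest incentive that a deterministic \(\theta\)-proper rule can give type \(\theta\). No menu gives more, since each lottery can be replaced by its certainty equivalent for that type.

\begin{definition}[Price of unknown risk aversion]
For \(m\geq2\) and \(T>0\), let
\[
\Pmenu_m(T)=\sup\ \inf_{\M}\ \sup_{0<\theta\leq T}\frac{\OPT_\theta}{\I_\theta(\M)},
\]
where the outer supremum is over information structures with \(m\) states. Define \(\Pprop_m(T)\) in the same way, with the infimum restricted to scoring rules that are \(\theta\)-proper for every \(\theta\in(0,T]\).
\end{definition}

Both prices equal \(1\) for \(m=2\), by the lottery interpretation of \citet[Proposition~3.7]{LiuSaona2026}. Both are nondecreasing in \(m\). Indeed, splitting a state independently of the signal only supplies a randomising device, which the principal already has.

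\begin{remark}
Nothing is gained by making the agent choose among several menus before acquiring information. Offering their union leaves the value of staying uninformed unchanged and weakly raises the value of becoming informed.
\end{remark}

\subsection{The Benchmark with Known Risk Aversion}
For a belief \(q\) and \(t\in[0,1]\), let
\[
L_q(t)=\min\bigl\{q\cdot b : b\in[0,1]^m,\ p\cdot b=t\bigr\}.
\]
The minimum is attained by filling the coordinates of \(b\) in nondecreasing order of \(q_i/p_i\). Define
\[
L(t)=\E[L_Q(t)],\qquad f(t)=t-L(t),\qquad g(t)=\frac{f(t)}{t}.
\]
The function \(f\) is concave, with \(f(0)=f(1)=0\) and \(0\leq f(t)\leq t\). Thus \(g\) is nonincreasing and \(f(t)/(1-t)\) is nondecreasing. Call the prior probability of a set of states a \emph{subset sum}. Each \(L_q\), and hence \(f\), is affine between consecutive subset sums.

\citet[Theorem~4.3]{LiuSaona2026} show that \(\OPT_\theta\) is attained by a betting mechanism. In our notation, with \(x_\theta=e^\theta-1\), such a mechanism fixes \(t\in[0,1]\) and offers all deterministic contracts with \(B_\theta=\mathbf 1+x_\theta b\), where \(b\in[0,1]^m\) and \(p\cdot b\geq t\). Writing \(H(\theta)=\theta\OPT_\theta\), their theorem gives
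\begin{equation}
H(\theta)=\max_{t\in[0,1]}\log\frac{1+tx_\theta}{1+L(t)x_\theta},
\qquad
1-e^{-H(\theta)}=\max_{t\in[0,1]}\frac{f(t)x_\theta}{1+tx_\theta}.
\label{eq:H}
\end{equation}
Set \(H(0)=0\) and \(t_\theta=1/(1+e^\theta)\). Note that \(t_\theta\geq e^{-\theta}/2\).

\begin{lemma}[Bounds on the benchmark]
\label{lem:benchmark}
Order the states so that \(p_1\geq\cdots\geq p_m\).
\begin{enumerate}[label=(\roman*)]
\item \(H\) is nondecreasing and \(1\)-Lipschitz on \([0,\infty)\).
\item If \(0<u\leq\max\{p_m,t_\theta\}\), then \(1-e^{-H(\theta)}\leq g(u)\) and \(\OPT_\theta\leq g(u)\).
\item If \(0<u\leq1/2\), then \(\OPT_\theta\leq e^\theta(1-p_1+2u)\,g(u)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The derivative of \(\log(1+tx_\theta)\) in \(\theta\) is \(te^\theta/(1+tx_\theta)\). It lies in \([0,1]\) and increases with \(t\). Since \(L(t)\leq t\), each function in the first maximum in \eqref{eq:H} has derivative in \([0,1]\).

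(ii) We show that \(f(t)x_\theta/(1+tx_\theta)\leq(1-e^{-\theta})g(u)\) for every \(t\). If \(t\geq u\) or \(u\leq p_m\), then \(f(t)\leq tg(u)\), and the bound follows from \(tx_\theta/(1+tx_\theta)\leq1-e^{-\theta}\). If \(t<u\leq t_\theta\), it follows from \(f(t)\leq f(u)/(1-u)\leq e^{-\theta}g(u)\). Therefore
\[
e^{-H(\theta)}\geq1-g(u)+g(u)e^{-\theta}\geq e^{-\theta g(u)},
\]
which gives both claims.

(iii) For \(t\in[1-p_1,1)\), the greedy filling has already reached state \(1\), so the right derivative of \(L_q\) is at least \(q_1/p_1\). Taking expectations shows that \(f\) is nonincreasing there. Thus \(f\) has a maximiser \(t\leq1-p_1\). If \(t\geq u\), then \(f(t)\leq(1-p_1)g(u)\). Otherwise \(f(t)\leq2ug(u)\). Finally, \eqref{eq:H} gives \(H(\theta)\leq x_\theta\max f\leq\theta e^\theta\max f\).
\end{proof}

\subsection{Rank Rules}
Our constructions use a randomised version of the betting mechanism of \citet{LiHartlineShanWu2025}, with several prize levels. A \emph{schedule} is a nonincreasing function \(\sigma:[0,1]\to[0,1]\). Its \emph{rank rule} works as follows. Given a report \(r\), divide \([0,1]\) into intervals of lengths \(p_i\), placed from left to right in nondecreasing order of \(r_i/p_i\), with ties broken by index. If state \(i\) occurs, draw \(V\) uniformly from its interval and pay \(1-\sigma(V)\). Properness follows from stochastic dominance, as in \citet{Karni2009} and \citet{Lambert2011}.

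\begin{lemma}[Rank rules]
\label{lem:rank}
A rank rule is proper for every increasing utility function, and
\[
G_\theta(p)=\int_0^1e^{\theta\sigma(v)}\,dv,
\qquad
G_\theta(p)-\E[G_\theta(Q)]=\int_0^1f\,d\bigl(-e^{\theta\sigma}\bigr).
\]
\end{lemma}

\begin{proof}
Under belief \(q\) and report \(r\), we have \(\Pr(V\leq t)=q\cdot b\), where \(b_i\) is the fraction of the interval of state \(i\) that lies in \([0,t]\). Since \(p\cdot b=t\), this probability is at least \(L_q(t)\), with equality for \(r=q\). A truthful report therefore makes \(V\), and hence the payment, stochastically largest. It follows that \(G_\theta(q)=\int e^{\theta\sigma}\,dL_q\). Now use \(L_p(t)=t\), take expectations, and integrate by parts.
\end{proof}

\subsection{A Binary-Signal Example}
\label{sec:example}
Both lower bounds use the following information structure. Label the states \(0,1,\ldots,n\), and suppose that \(p_0\geq1/2\). Choose \(\eta_1,\ldots,\eta_n\in(0,1/2]\), and put \(\bar\eta=\max_i\eta_i\) and \(\xi=\sum_{i\geq1}p_i\eta_i\). The posterior is \(q^-\) or \(q^+\) with equal probability, where
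\[
q_i^\pm=p_i(1\pm\eta_i)\quad(i\geq1),
\qquad
q_0^\pm=p_0\mp\xi.
\]
For a contract \(\nu\), define the \emph{tilted probabilities}
\[
\pi_i(\theta,\nu)=\frac{p_iB_{\theta,i}(\nu)}{p\cdot B_\theta(\nu)}.
\]
They measure how much each state matters to type \(\theta\) under \(\nu\). A good menu must make the states with large \(\eta_i\) matter.

\begin{lemma}[Necessary exposure]
\label{lem:exposure}
Let \(\nu\) be a best contract in \(\M\) for type \(\theta\) at belief \(q^-\). Then \(p\cdot B_\theta(\nu)\leq(1+4\bar\eta)G_\theta(p)\). If \(\I_\theta(\M)\geq\rho\OPT_\theta\) with \(\rho\geq0\), then for every \(j\geq1\),
\begin{equation}
\sum_{i\geq1}\eta_i\,\pi_i(\theta,\nu)+2\xi
\geq(1-\bar\eta)\,\rho\,\eta_j\,\frac{p_jx_\theta}{1+p_jx_\theta}.
\label{eq:exposure}
\end{equation}
\end{lemma}

\begin{proof}
Both posteriors lie between \((1-\bar\eta)p\) and \((1+\bar\eta)p\) in every coordinate. Hence \(R_\theta\leq\bar\eta\) and
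\[
(1-\bar\eta)\,p\cdot B_\theta(\nu)\leq G_\theta(q^-)\leq(1+\bar\eta)G_\theta(p),
\]
which proves the first claim. Since \(p\cdot B_\theta(\nu)\geq G_\theta(p)\) and \(q^+\geq(1-2\xi)p\), we also have
\[
G_\theta(q^-)\geq\Bigl(1-\sum_{i\geq1}\eta_i\pi_i\Bigr)G_\theta(p),
\qquad
G_\theta(q^+)\geq(1-2\xi)G_\theta(p).
\]
By \eqref{eq:R}, the left side of \eqref{eq:exposure} is therefore at least \(2(1-\bar\eta)\theta\,\I_\theta\).

On the other hand, \(L_{q^-}(p_j)\leq p_j(1-\eta_j)\) and \(L_{q^+}(p_j)\leq p_j\), so \(f(p_j)\geq\eta_jp_j/2\). Taking \(t=p_j\) in \eqref{eq:H} gives \(2H(\theta)\geq\eta_jp_jx_\theta/(1+p_jx_\theta)\).
\end{proof}

\section{Scoring Rules That Are Proper for Every Type}
\label{sec:proper}
Under a rule that is proper for every type, agents with the same belief hold the same contract. In the example of the plant, a moderately risk-averse engineer may be best motivated by a penalty for an unforeseen minor fault. To a very risk-averse engineer, that penalty outweighs anything that can be made to depend on the much rarer major fault, even if the inspection says far more about the latter. This conflict between two types determines the exponential rate of the price.

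\begin{theorem}[Price for proper rules]
\label{thm:proper}
Let \(\alpha=3-2\sqrt2\). For every \(m\geq3\) and \(T\geq6\),
\[
\frac1{60}\,e^{\alpha T}\leq\Pprop_m(T)\leq81\,T^3e^{\alpha T}.
\]
The upper bound is attained by a rank rule whose schedule depends only on \(T\).
\end{theorem}

\begin{proof}
Write \(D=\alpha T\) and \(\lambda=(\sqrt2-1)T\). Then
\begin{equation}
D=\frac{\lambda(T-\lambda)}{T+\lambda}=\frac{(T-D)^2}{4T}=\frac{(T+D)^2}{4T}-D.
\label{eq:D}
\end{equation}

\noindent\emph{Lower bound.}
It suffices to take \(m=3\). In Section~\ref{sec:example}, choose
\[
p_1=e^{-\lambda},\qquad p_2=e^{-T},\qquad \eta_1=\tfrac12e^{-T/4},\qquad \eta_2=\tfrac12.
\]
Suppose that a rule is \(\theta\)-proper and gives \(\I_\theta\geq\rho\OPT_\theta\) for \(\theta\in\{\lambda,T\}\). The contract \(\nu=\nu(q^-)\) is then best at \(q^-\) for both types.

Apply \eqref{eq:exposure} with \((\theta,j)=(\lambda,1)\) and with \((\theta,j)=(T,2)\). In both cases \(p_jx_\theta\geq1/2\), so the right side is at least \(\rho\eta_j/6\). Moreover, \(2\xi\leq4e^{-T/4}\eta_1\) and \(\pi_2(\lambda,\nu)\leq e^{\lambda-T}\leq e^{-T/2}\). Dividing by \(\eta_j\), we obtain
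\[
\min\{\pi_1(\lambda,\nu),\ \pi_2(T,\nu)\}\geq\frac\rho6-5e^{-T/4}.
\]
If \(\rho\leq60e^{-T/4}\), then \(\rho\leq60e^{-D}\) and we are done. Otherwise, both tilted probabilities are at least \(\gamma=\rho/12\).

The first of these bounds implies \(B_{\lambda,1}(\nu)\geq\gamma e^\lambda\). Jensen's inequality then gives \(B_{T,1}(\nu)\geq\gamma^{T/\lambda}e^T\). Consequently,
\[
\gamma\leq\pi_2(T,\nu)\leq\frac{p_2e^T}{p_1B_{T,1}(\nu)}\leq\gamma^{-T/\lambda}e^{\lambda-T}.
\]
By \eqref{eq:D}, this yields \(\gamma\leq e^{-D}\), so \(\rho\leq12e^{-D}\).

\medskip
\noindent\emph{Upper bound.}
Use the coordinate \(\ell=\log((1-v)/v)\), in which \(v=t_\theta\) corresponds to \(\ell=\theta\). Define
\[
\varphi(\ell)=
\begin{cases}
0,&\ell\leq D,\\
\min\{1,(\ell+D)/T\},&\ell>D,
\end{cases}
\qquad
\sigma(v)=\Bigl(1-\frac1T\Bigr)\varphi(\ell)+\frac{\min\{\ell^+,2T\}}{2T^2},
\]
where \(\ell^+=\max\{\ell,0\}\), and set \(\sigma(0)=1\) and \(\sigma(1)=0\). This is a schedule, and \(|\sigma-\varphi|\leq1/T\). Fix \(\theta\in(0,T]\) and put \(K=\max\{0,2D\theta/T-D\}\).

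When \(v\) is uniform, the density of \(\ell\) is at most \(e^{-\ell}\). On \((D,\infty)\), the function \(\theta\varphi(\ell)-\ell\) is nonincreasing, starts at \(2D\theta/T-D\), and has slope \(-1\) beyond \(T-D\). Since \(D\geq1\),
\[
G_\theta(p)\leq e\bigl[1+(T-2D+1)e^K\bigr]\leq Te^{K+1}.
\]
For \(v\in[t_{\theta+1},t_\theta]\), Lemma~\ref{lem:benchmark}(ii) gives \(f(v)\geq\frac12e^{-\theta-1}\OPT_\theta\). Across this interval, \(e^{\theta\sigma}\) falls by at least \(\theta e^{\theta\varphi(\theta)-1}/(2T^2)\). Lemma~\ref{lem:rank} and \eqref{eq:R} now give
\[
\I_\theta\geq\frac{e^{-\Psi}}{4e^3T^3}\OPT_\theta,
\qquad\text{where }\Psi=\theta\bigl(1-\varphi(\theta)\bigr)+K.
\]
Explicitly,
\[
\Psi=
\begin{cases}
\theta,&\theta\leq D,\\
\theta(T-D-\theta)/T,&D<\theta\leq T/2,\\
\theta(T+D-\theta)/T-D,&T/2<\theta\leq T-D,\\
2D\theta/T-D,&T-D<\theta\leq T.
\end{cases}
\]
By \eqref{eq:D}, we have \(\Psi\leq D\) in every case. The bound follows because \(4e^3<81\).
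\end{proof}

\section{Menus That Screen Risk Aversion}
\label{sec:menu}
Throughout this section, write
\[
\Lambda=\log T,\qquad N_k=k\bigl(1-T^{-1/k}\bigr)\quad(k\geq1),\qquad N_0=0.
\]
For \(T>1\), the sequence \(N_k\) is increasing, and for \(k\geq1\),
\begin{equation}
\tfrac12\min\{k,\Lambda\}\leq N_k\leq\min\{k,\Lambda\},
\qquad
N_k\geq\Lambda\Bigl(1-\frac{\Lambda}{2k}\Bigr).
\label{eq:N}
\end{equation}

\begin{theorem}[Price for menus]
\label{thm:menu}
As \(T\to\infty\), uniformly over \(m\geq3\),
\[
\Pmenu_m(T)=(1+o(1))\,\frac{T\,N_{m-2}}{\log T}.
\]
The upper bound is attained by a finite union of rank rules.
\end{theorem}

The formula has the following interpretation. Suppose that every type is to receive a fraction \(\rho\) of the optimum. Each type must then bear some risk, so the certainty equivalent of an uninformed agent falls as \(\theta\) increases. In the worst case it must fall by about \(\rho N_{m-2}\) in total. But type \(T\) can be motivated by a very rare state only if their certainty equivalent is within about \((\log T)/T\) of the maximum payment. We prove the two bounds in turn.

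\subsection{Lower Bound}

\begin{proposition}[Cost of intermediate types]
\label{prop:lower}
Let \(1\leq k\leq\Lambda^2\) and \(\Lambda^3\leq\lambda_1<\cdots<\lambda_{k+1}\leq T-\Lambda^3\). For large \(T\), there is an information structure with \(k+2\) states and a binary signal with the following property. If a menu gives \(\I_\theta\geq\rho\OPT_\theta\) for every \(\theta\in[\lambda_1,T]\), then
\[
\rho\sum_{j=1}^k\Bigl(1-\frac{\lambda_j}{\lambda_{j+1}}\Bigr)\leq(1+o(1))\frac{\Lambda}{T}.
\]
The error term depends only on \(T\).
\end{proposition}

\begin{proof}
The sum is at most \(\log(\lambda_{k+1}/\lambda_1)\leq\Lambda\), so we may assume that \(\rho\geq1/T\). In Section~\ref{sec:example}, take \(n=k+1\) and
\[
p_i=Te^{-\lambda_i},\quad\eta_i=\lambda_iT^{-11}\quad(1\leq i\leq k),
\qquad
p_{k+1}=e^{-T},\quad\eta_{k+1}=T^{-8}.
\]
Then \(\bar\eta=T^{-8}\). Call a quantity \emph{negligible} if it vanishes faster than every power of \(1/T\). Both \(1-p_0\) and \(\xi\) are negligible. Define
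\[
w(\theta)=\theta^{-1}\log G_\theta(p),
\]
the certainty-equivalent shortfall of an uninformed agent. It is nonnegative, and it is nondecreasing by Jensen's inequality.

\medskip
\noindent\emph{The highest type.}
Apply \eqref{eq:exposure} with \(\theta=T\) and \(j=k+1\), and divide by \(\eta_{k+1}\). This gives \(\pi_{k+1}+O(T^{-2})\geq(\frac12-o(1))\rho\), so \(\pi_{k+1}\geq1/(3T)\) for large \(T\). Since \(\pi_{k+1}\leq p_{k+1}e^T/G_T(p)=1/G_T(p)\), we obtain
\begin{equation}
w(T)\leq\frac{\log(3T)}{T}.
\label{eq:top}
\end{equation}

\noindent\emph{Intermediate types.}
Let \(\theta\in[\lambda_j,\lambda_{j+1}]\) with \(j\leq k\), and let \(\nu\) be a best contract for this type at \(q^-\). Here \(p_jx_\theta\geq T/2\), and \(\pi_{k+1}\leq e^{\theta-T}\) is negligible. Hence \eqref{eq:exposure} gives
\begin{equation}
\sum_{i=1}^k\lambda_i\,\pi_i(\theta,\nu)\geq(1-o(1))\,\rho\lambda_j.
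\label{eq:tilt}
\end{equation}

Let \(\mathbb P\) be the joint law of the state and the shortfall \(S\) under \(p\) and \(\nu\). Put \(\Gamma(z)=\log\E_{\mathbb P}[e^{zS}]\) and \(c(z)=\Gamma(z)/z\). Let \(\widetilde{\mathbb P}\) have density \(e^{\theta S-\Gamma(\theta)}\) with respect to \(\mathbb P\), so that its state probabilities are \(\pi_i(\theta,\nu)\). For any function \(\psi\) of the state, Jensen's inequality gives the Gibbs variational bound
\[
\theta^2c'(\theta)=\E_{\widetilde{\mathbb P}}[\theta S-\Gamma(\theta)]
\geq\E_{\widetilde{\mathbb P}}[\psi]-\log\E_{\mathbb P}[e^\psi].
\]
Take \(\psi=(1-1/\Lambda)\lambda_i\) in states \(i=1,\ldots,k\), and \(\psi=0\) in the other two states. Then \(0\leq\log\E_{\mathbb P}[e^\psi]\leq kTe^{-\Lambda^2}\), which is negligible. By \eqref{eq:tilt},
\begin{equation}
c'(\theta)\geq(1-o(1))\frac{\rho\lambda_j}{\theta^2}.
\label{eq:slope}
\end{equation}

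\noindent\emph{An approximate envelope argument.}
We have \(c(z)=\int_0^1\Gamma'(sz)\,ds\), and \(\Gamma'''\) is the third central moment of a variable in \([0,1]\). Hence \(|c''|\leq1\). Put \(h=T^{-4}\). Lemma~\ref{lem:exposure} gives \(c(\theta)\leq w(\theta)+4h^2\). Since type \(\theta-h\) can also choose \(\nu\),
\[
w(\theta-h)\leq c(\theta-h)\leq w(\theta)-hc'(\theta)+5h^2.
\]
Together with \eqref{eq:slope}, this yields
\[
\frac{w(\theta)-w(\theta-h)}{h}\geq(1-o(1))\frac{\rho\lambda_j}{\theta^2}-5h
\qquad\text{for }\theta\in[\lambda_j,\lambda_{j+1}].
\]
Integrate over \([\lambda_1,\lambda_{k+1}]\). Because \(w\) is nonnegative and nondecreasing, the integral of the left side is at most \(w(T)\). Thus
\[
w(T)\geq(1-o(1))\,\rho\sum_{j=1}^k\Bigl(1-\frac{\lambda_j}{\lambda_{j+1}}\Bigr)-5T^{-3}.
\]
Comparison with \eqref{eq:top} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:menu}]
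Take \(k=\min\{m-2,\lfloor\Lambda^2\rfloor\}\), and let \(\lambda_1,\ldots,\lambda_{k+1}\) be a geometric progression from \(\Lambda^3\) to \(T/2\). With \(\Lambda'=\log(T/(2\Lambda^3))\), the sum in Proposition~\ref{prop:lower} is
\[
k\bigl(1-e^{-\Lambda'/k}\bigr)\geq\frac{\Lambda'}{\Lambda}N_k=(1-o(1))N_{m-2},
\]
by concavity and \eqref{eq:N}. The price is nondecreasing in the number of states, so the bound holds for \(m\).
\end{proof}

Taking \(k=1\), \(\lambda_1=\beta T\) and \(\lambda_2=T-\Lambda^3\) shows that a fairly precise estimate of \(\theta\) does not remove the loss.

\begin{corollary}[Nearly known risk aversion]
\label{cor:narrow}
Fix \(\beta\in(0,1)\). For large \(T\), there is an information structure with three states under which every menu satisfies
\[
\sup_{\theta\in[\beta T,T]}\frac{\OPT_\theta}{\I_\theta(\M)}\geq(1-\beta-o(1))\frac{T}{\log T}.
\]
\end{corollary}

\subsection{A Matching Menu}
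Fix \(\delta\in(0,1/2)\) and an information structure with \(p_1\geq\cdots\geq p_m\). Put
\[
k=m-2,\qquad N=N_k,\qquad\rho=(1-\delta)\frac{\Lambda}{TN}.
\]
We take \(T\) large, so that \(1/(2T)\leq\rho\leq\Lambda/T\). We construct a menu with
\begin{equation}
\I_\theta\geq(1-\delta-o(1))\,\rho\OPT_\theta\qquad\text{for every }\theta\in(0,T].
\label{eq:goal}
\end{equation}
All error terms below may depend on \(\delta\), but they are uniform in \(m\), in the information structure and in \(\theta\). Since \(\delta\) is arbitrary, \eqref{eq:goal} proves the upper bound.

\subsubsection{Self-Selection}
Say that a schedule \(\sigma\) is \emph{riskier} than \(\widehat\sigma\) if, for some \(v^*\), we have \(\sigma\geq\widehat\sigma\) on \([0,v^*)\) and \(\sigma\leq\widehat\sigma\) on \((v^*,1]\). The next lemma is a special case of the classical single-crossing comparison of risks \citep{Hammond1974,DiamondStiglitz1974}.

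\begin{lemma}[Single crossing]
\label{lem:crossing}
Suppose that \(\sigma\) is riskier than \(\widehat\sigma\) and that \(\int e^{z\sigma}=\int e^{z\widehat\sigma}\) for some \(z>0\). Then \(\int e^{\theta\sigma}\geq\int e^{\theta\widehat\sigma}\) for \(\theta\geq z\), and the reverse inequality holds for \(0<\theta\leq z\).
\end{lemma}

\begin{proof}
Let \(c=\widehat\sigma(v^*)\). To the left of \(v^*\) we have \(\sigma\geq\widehat\sigma\geq c\), and to the right we have \(\sigma\leq\widehat\sigma\leq c\). On both sides, for \(\theta\geq z\),
\[
e^{\theta\sigma}-e^{\theta\widehat\sigma}
=\int_{\widehat\sigma}^{\sigma}\theta e^{\theta s}\,ds
\geq\frac\theta z\,e^{(\theta-z)c}\bigl(e^{z\sigma}-e^{z\widehat\sigma}\bigr).
\]
The inequality is reversed for \(\theta\leq z\). Now integrate over \(v\).
\end{proof}

If \(\sigma\) minimises \(\int e^{\theta\sigma}\) in a finite family of schedules, then the union of their rank rules gives type \(\theta\) at least the incentive of the rank rule of \(\sigma\). Indeed, the other schedules leave \(G_\theta(p)\) unchanged and can only lower \(G_\theta(Q)\).

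\subsubsection{Construction of the Schedules}
Define four thresholds:
\[
\begin{aligned}
\theta_0&=\Lambda/4,
&\theta_1&=\max\{\theta\in[0,T]:H(\theta)\leq\delta\},\\
\theta_2&=\max\{\theta\in[0,T]:H(\theta)\leq3\Lambda\},\qquad
&\theta_3&=\min\{T,\theta_2+T^{1/3}\}.
\end{aligned}
\]
Since \(H(\theta)\leq\theta\), we have \(\theta_0<\theta_2\) and \(0<\theta_1\leq\theta_2\). The threshold \(\theta_1\) may lie on either side of \(\theta_0\).

The amount of risk assigned to type \(\theta\) is governed by
\[
\Omega(\theta)=\rho\max_{\theta\leq z\leq T}e^{-(z-\theta)/2}\max\{1,H(z)/\delta\}.
\]
This function is nondecreasing, while \(e^{-\theta/2}\Omega(\theta)\) is nonincreasing. Put \(s_0=2\log(2/\delta)\). Lemma~\ref{lem:benchmark}(i) and the inequality \(se^{-s/2}\leq1\) give
\begin{equation}
\rho\max\Bigl\{1,\frac{H(\theta)}\delta\Bigr\}\leq\Omega(\theta)\leq\rho\,\frac{H(\theta)+1}{\delta},
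\qquad
\Omega(\theta)=\rho\ \text{ if }\theta\leq\theta_1-s_0.
\label{eq:Omega}
\end{equation}
In particular, \(\Omega\) is \(O(\rho)\) up to \(\theta_1\), is \(O(\Lambda^2/T)\) up to \(\theta_2\), and is \(o(T^{-1/2})\) up to \(\theta_3\).

Let \(\mathcal S\) consist of all subset sums together with the interval \([0,u^*]\), where
\[
u^*=\min\bigl\{1,\ \max\{p_m,\ e^{s_0+1-\theta_1}\}\bigr\}.
\]
A \emph{gap} is a component of \([0,1]\setminus\mathcal S\). The function \(f\) is affine on every gap. A \emph{step schedule with base \(a\)}, where \(0\leq a<1\), has the form
\[
\sigma=1\text{ on }[0,\tau],\qquad\sigma=b\text{ on }(\tau,t],\qquad\sigma=a\text{ on }(t,1].
\]
Here either \((\tau,t)\) is a gap and \(a<b<1\), or \(\tau=t\in\mathcal S\) and \(b=a\). In the second case we call the schedule \emph{two-level}. Its \emph{weight} and \emph{effective probability} for type \(\theta\) are
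\[
\omega=\int_0^1\bigl(e^{\theta(\sigma-a)}-1\bigr)\,dv,
\qquad
u=\frac{\omega}{e^{\theta(1-a)}-1}
=\tau+(t-\tau)\frac{e^{\theta(b-a)}-1}{e^{\theta(1-a)}-1}.
\]
Since \(f\) is affine on \([\tau,t]\), Lemma~\ref{lem:rank} shows that its rank rule has
\begin{equation}
G_\theta(p)=e^{\theta a}(1+\omega),
\qquad
R_\theta=\frac{\omega}{1+\omega}\,g(u).
\label{eq:step}
\end{equation}
Given \(\theta\) and \(a\), every \(u\in(0,1)\) determines a step schedule, which is two-level exactly when \(u\in\mathcal S\).

Choose a grid \(\theta_0=z_0<z_1<\cdots<z_n=\theta_3\) with steps of length at most \(1/T\). Start with
\[
a_0=\rho\chi,\qquad\chi=\min\bigl\{1,\ T^{1/4}(1-p_1+2T^{-1/2})\bigr\}.
\]
Given \(a_j\), let \(\sigma_j\) be the step schedule with base \(a_j\) whose weight for type \(z_j\) is \(\Omega(z_j)\). It exists whenever \(0\leq a_j\leq1/2\). For \(j<n\), define \(a_{j+1}\) by
\begin{equation}
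e^{z_{j+1}a_{j+1}}\bigl(1+\Omega(z_{j+1})\bigr)=\int_0^1e^{z_{j+1}\sigma_j}\,dv.
\label{eq:recursion}
\end{equation}
Thus an uninformed agent of type \(z_{j+1}\) is indifferent between \(\sigma_j\) and \(\sigma_{j+1}\).

Assign \(\sigma_j\) to the types in \([z_j,z_{j+1})\), and assign \(\sigma_n\) to the types in \([z_n,T]\). Let \(\omega(\theta)\) and \(u(\theta)\) refer to the assigned schedule \(\sigma\), and put
\[
y(\theta)=\log\int_0^1e^{\theta\sigma}\,dv,\qquad w(\theta)=\frac{y(\theta)}{\theta}.
\]
By \eqref{eq:recursion}, these two functions are continuous. They are also nonnegative and piecewise smooth.

\begin{lemma}[Properties of the schedules]
\label{lem:schedules}
For large \(T\), the recursion is well defined and \(a_0\leq\cdots\leq a_n\leq1/2\). The effective probability does not increase with \(\theta\), or when \(\sigma_j\) is replaced by \(\sigma_{j+1}\) at \(z_{j+1}\). For \(\theta\in[\theta_0,\theta_3]\),
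\begin{gather}
\omega(\theta)=(1+o(1))\Omega(\theta),
\qquad
u(\theta)=(1+o(1))\Omega(\theta)e^{y(\theta)-\theta},
\qquad
y(\theta)=O(\Lambda^3),
\label{eq:estimates}\\
u(\theta)\leq\max\bigl\{p_m,\ \tfrac12e^{-\min\{\theta,\theta_1\}}\bigr\}.
\label{eq:small-u}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that \(a_0\leq\cdots\leq a_j\leq1/2\) for some \(j<n\). In Steps 1--3 we prove the claims on \([\theta_0,z_{j+1}]\), using \(\sigma_j\) at the right endpoint. The error terms do not depend on \(j\). Step 4 completes the induction.

\medskip
\noindent\emph{Step 1: basic estimates.}
For \(0<d\leq1\) and \(\theta\geq z>0\), the ratio \((e^{\theta d}-1)/(e^{zd}-1)\) lies between \(1\) and \((\theta/z)e^{\theta-z}\). Hence \(\omega\), like \(\Omega\), changes by a factor \(1+o(1)\) within a grid step. This proves the first estimate in \eqref{eq:estimates}. The second follows from \eqref{eq:step}, because \(\theta(1-a)\geq\Lambda/8\).

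Within a grid step, \(u\) is nonincreasing because \((e^{\theta d}-1)/(e^{\theta d'}-1)\) is nonincreasing in \(\theta\) for \(0\leq d\leq d'\). At a grid point, \(y\) is unchanged and the base does not fall, so \(u=(e^y-e^{\theta a})/(e^\theta-e^{\theta a})\) does not rise.

Within a grid step, write \(d=\sigma-a\) and \(w=a+\theta^{-1}\log(1+\omega)\). The inequalities \(\log(1+\omega)\geq\omega/(1+\omega)\) and \(e^{\theta d}-1\geq\theta d\) give
\begin{equation}
\theta w'(\theta)\leq\frac{\omega'-\omega/\theta}{1+\omega}
\leq\int_0^1d(v)\bigl(e^{\theta d(v)}-1\bigr)\,dv\leq\omega.
\label{eq:wprime}
\end{equation}
Also, \(w(\theta_0)\leq\rho\chi+\Omega(\theta_0)/\theta_0\). Integration shows that \(w=O(\Lambda^3/T)\) up to \(\theta_2\), and that \(w=o(1)\) up to \(\theta_3\). In particular, \(y'\leq w+\omega=o(1)\). For \(\theta\in[\theta_2,\theta_3]\),
\[
y(\theta)\leq O(\Lambda^3)+T^{-1/2}\theta\log(\theta/\theta_2)
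\leq O(\Lambda^3)+T^{-1/2}(\theta-\theta_2)(1+\Lambda)=O(\Lambda^3).
\]
This completes the proof of \eqref{eq:estimates}.

\medskip
\noindent\emph{Step 2: the total risk premium.}
We claim that
\begin{equation}
\theta_0\leq\theta\leq\theta_1\ \text{ and }\ u(\theta)>p_m
\quad\Longrightarrow\quad
y(\theta)\leq(1-\delta+o(1))\Lambda.
\label{eq:premium}
\end{equation}
If \(\theta\leq\sqrt T\), Step 1 gives \(y(\theta)=o(1)\). Suppose that \(\theta>\sqrt T\). By the definition of \(\rho\), it suffices to show that \(w(\theta)\leq(1+o(1))\rho N\).

Let \(J=[\theta_0,\min\{\theta,\theta_1-2\Lambda\}]\). By \eqref{eq:wprime}, types in \([\theta_1-2\Lambda,\theta_1]\) contribute at most \(O(\rho\Lambda/\sqrt T)=o(\rho)\) to the integral of \(w'\). On \(J\) we have \(\Omega=\rho\). Hence
\begin{equation}
w(\theta)\leq\rho\chi+o(\rho)+\int_Jw'(z)\,dz.
\label{eq:wsum}
\end{equation}
If \(k>\Lambda^{3/2}\), then \eqref{eq:wprime} bounds the right side by \((1+o(1))\rho\Lambda\), and \eqref{eq:N} gives \(N=(1-o(1))\Lambda\). We may therefore assume that \(k\leq\Lambda^{3/2}\).

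For \(z\in J\), monotonicity gives \(u(z)>p_m\), and \eqref{eq:estimates} gives
\[
u(z)\geq(1-o(1))\rho e^{-z}\geq(1-o(1))\rho T^2e^{-\theta_1}.
\]
Thus \(u(z)>u^*\). In the schedule of type \(z\), it follows that \(t\) is a subset sum larger than \(p_m\), and that \(\tau\) is a subset sum or equals \(u^*\). By \eqref{eq:wprime},
\begin{equation}
w'(z)\leq\frac{2\tau e^{z-y(z)}}{z}+(1+o(1))\,\rho\,\frac{b-a}{z}.
\label{eq:two-terms}
\end{equation}

Consider the first term. The number \(\tau\) is at most the sum of those entries \(c\) of the list \(p_1,\ldots,p_m,u^*\) that satisfy \(c\leq u(z)\). For each entry, this condition holds on an initial subinterval of \(J\), on which \(ce^{z-y(z)}\leq2\rho\). Since \(z-y(z)\) has derivative at least \(1/2\), the integral of \(ce^{z-y(z)}\) over that subinterval is at most \(4\rho\). The first term therefore has integral \(O(\rho m/\theta_0)\). This is \(o(\rho N)\), by \eqref{eq:N} and \(k\leq\Lambda^{3/2}\).

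For the second term, let \(i\) be the smallest index in a set of states of total probability \(t\). Then \(i<m\) and \(u(z)/m\leq p_i\leq t\). Put \(\ell_i=\log(1+2\rho/p_i)\) and \(\varepsilon=\log(4m)/\theta_0=o(1)\). From \(t(e^{z(b-a)}-1)\leq\omega\leq2\rho\), we obtain
\[
z(b-a)\leq\ell_i\leq\log(1+3me^z)\leq(1+\varepsilon)z.
\]
Let \(\mu_1\leq\cdots\leq\mu_\kappa\) list those numbers \(\ell_i/(1+\varepsilon)\), with \(i<m\), that lie in \([1,T]\). Set \(\mu_{\kappa+1}=T\). The last display bounds \(z(b-a)\) by \((1+\varepsilon)\mu_l\) for \(z\in[\mu_l,\mu_{l+1})\), and by \(1+\varepsilon\) for \(z<\mu_1\). The arithmetic--geometric mean inequality then gives
\[
\int_J\frac{b-a}{z}\,dz
\leq(1+\varepsilon)\Bigl[\frac1{\theta_0}+\sum_{l=1}^\kappa\Bigl(1-\frac{\mu_l}{\mu_{l+1}}\Bigr)\Bigr]
\leq(1+\varepsilon)\Bigl[\frac1{\theta_0}+N_\kappa\Bigr].
\]

By \eqref{eq:wsum} and \eqref{eq:two-terms}, it remains to show that \(\chi+N_\kappa\leq(1+o(1))N\). Every listed state has \(\ell_i\geq1\), and hence \(p_i\leq2\rho<1/m\). So state \(1\) is not listed, and \(\kappa\leq k\). If \(\kappa=k\), then state \(2\) is listed. In that case \(1-p_1\leq2m\rho\), so \(\chi=o(1)\), as required. If \(\kappa<k\), then
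\[
\chi+N_\kappa\leq\min\{k,1+N\}=(1+o(1))N.
\]
Here we use \(N=(1-o(1))k\) when \(k\leq\sqrt\Lambda\), and \(N\geq\sqrt\Lambda/2\) otherwise. This proves \eqref{eq:premium}.

\medskip
\noindent\emph{Step 3: proof of \eqref{eq:small-u}.}
If \(\theta\leq\theta_1\) and \(u(\theta)>p_m\), then \eqref{eq:estimates} and \eqref{eq:premium} give
\[
u(\theta)e^\theta\leq O(\rho)\,T^{1-\delta+o(1)}=o(1).
\]
If \(\theta>\theta_1\geq\theta_0\), use \(u(\theta)\leq u(\theta_1)\). If \(\theta_1<\theta_0\), use \(u(\theta)\leq u(\theta_0)=o(e^{-\theta_0})\), which holds because \(y(\theta_0)=o(1)\).

\medskip
\noindent\emph{Step 4: the next base.}
By \eqref{eq:recursion}, we have \(a_{j+1}\leq w(z_{j+1})=o(1)\). Moreover, \(a_{j+1}\geq a_j\) if the weight of \(\sigma_j\) for type \(z_{j+1}\) is at least \(\Omega(z_{j+1})\). When \(z_{j+1}\leq\theta_1-s_0\), this holds because the weight increases with the type and \(\Omega\) is constant. Otherwise \(z_j\geq\theta_1-s_0-1\), so \eqref{eq:small-u} gives \(u(z_j)\leq u^*\), and \(\sigma_j\) is two-level. Its weight \(\tau(e^{\theta(1-a_j)}-1)\) then has logarithmic derivative at least \(1/2\), so it grows at least as fast as \(\Omega\).

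This completes the induction. At \(z_n\), the change to \(\sigma_n\) preserves \(y\), sets the weight to \(\Omega(z_n)\), and does not increase \(u\). The conclusions therefore hold there too.
\end{proof}

\subsubsection{The Incentive Guarantee}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:menu}]
We add one schedule for the types below \(\theta_0\), check self-selection, and then prove \eqref{eq:goal}.

\medskip
\noindent\emph{The first schedule.}
Put \(v_0=T^{-1/2}\). For \(\beta\in[0,1]\), let
\[
\sigma_{-1}=\min\{1,\sigma_0+\beta\}\ \text{ on }[0,v_0],
\qquad
\sigma_{-1}=\sigma_0-a_0\ \text{ on }(v_0,1].
\]
This schedule is riskier than \(\sigma_0\). Since \(\Omega(\theta_0)\) and \(\theta_0a_0\) are both \(o(v_0)\), we have
\[
\sigma_0(v_0)=o(1),
\qquad
\int_0^{v_0}e^{\theta_0\sigma_0}=(1+o(1))v_0,
\qquad
\int_{v_0}^1e^{\theta_0\sigma_0}=1+o(1).
\]
Replacing \(\sigma_0\) by \(\sigma_{-1}\) lowers the second integral by \((1+o(1))\theta_0a_0=o(v_0)\). It raises the first integral by an amount that is continuous in \(\beta\), vanishes at \(\beta=0\), and exceeds \(v_0\) at \(\beta=1\). Choose \(\beta\) so that the two changes cancel. Then type \(z_0=\theta_0\) is indifferent between the two schedules.

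The increase in the first integral is at most \((1+o(1))(e^{\theta_0\beta}-1)v_0\), so \(\beta\geq(1-o(1))a_0/v_0\). Hence the downward jump of \(\sigma_{-1}\) at \(v_0\) is at least
\begin{equation}
\min\{\beta,1-\sigma_0(v_0)\}\geq(1-o(1))\frac{a_0}{v_0}.
\label{eq:jump}
\end{equation}
Assign \(\sigma_{-1}\) to the types below \(\theta_0\), and let \(\M\) be the union of the rank rules of \(\sigma_{-1},\sigma_0,\ldots,\sigma_n\).

\medskip
\noindent\emph{Self-selection.}
Let \(0\leq j<n\), and write \(\tau_j,t_j\) for the breakpoints of \(\sigma_j\). The effective probability does not increase at \(z_{j+1}\). So either \(\sigma_j\) and \(\sigma_{j+1}\) use the same gap, or \(t_{j+1}\leq\tau_j\). In the first case, \(\sigma_j-\sigma_{j+1}\) is zero before the gap, constant on it, and nonpositive after it. In the second case, this difference is nonnegative on \([0,t_{j+1}]\) and nonincreasing afterwards. In both cases, \(\sigma_j\) is riskier than \(\sigma_{j+1}\).

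The indifferent types \(z_0<\cdots<z_n\) are increasing. Applying Lemma~\ref{lem:crossing} to consecutive pairs shows that the schedule assigned to each type minimises \(\int e^{\theta\sigma}\) in the family. We may therefore bound \(\I_\theta(\M)\) from below by the incentive of that schedule.

\medskip
\noindent\emph{Types below \(\theta_0\).}
Here \(\int e^{\theta\sigma_{-1}}\leq\int e^{\theta_0\sigma_0}=1+o(1)\). Lemma~\ref{lem:rank} and \eqref{eq:jump} give
\[
\I_\theta\geq(1-o(1))f(v_0)\frac{a_0}{v_0}=(1-o(1))\,\rho\chi\,g(v_0).
\]
Since \(e^\theta\leq T^{1/4}\) and \(v_0\leq t_\theta\), parts (ii) and (iii) of Lemma~\ref{lem:benchmark} give \(\OPT_\theta\leq\chi g(v_0)\). This proves \eqref{eq:goal} for these types.

\medskip
\noindent\emph{Types in \([\theta_0,\theta_3]\).}
By \eqref{eq:small-u}, Lemma~\ref{lem:benchmark}(ii) applies to \(u(\theta)\) and the type \(\min\{\theta,\theta_1\}\). It gives
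\[
g(u(\theta))\geq1-e^{-\min\{H(\theta),\delta\}}\geq(1-\delta)\min\{H(\theta),\delta\}.
\]
Combining this with \eqref{eq:Omega}, \eqref{eq:step} and \eqref{eq:estimates}, we obtain
\[
\theta\,\I_\theta\geq(1-\delta-o(1))\,\rho\max\Bigl\{1,\frac{H(\theta)}\delta\Bigr\}\min\{H(\theta),\delta\}
=(1-\delta-o(1))\,\rho H(\theta).
\]

\noindent\emph{Types in \((\theta_3,T]\).}
If there are such types, then \(\theta_3=\theta_2+T^{1/3}\) and \(H(\theta_2)=3\Lambda\). By \eqref{eq:estimates}, we have \(u(\theta_3)\leq\frac12e^{-\theta_2}\leq u^*\). So \(\sigma_n\) is two-level, and its effective probability \(u\) does not depend on the type. Lemma~\ref{lem:benchmark}(ii) at \(\theta_2\) gives \(g(u)\geq1-T^{-3}\). By \eqref{eq:step},
\[
\theta\,\I_\theta\geq\log\frac{1+\omega(\theta)}{1+T^{-3}\omega(\theta)}.
\]
If \(\omega(\theta)\geq T^2\), the right side is at least \(\Lambda\geq\rho T\geq\rho H(\theta)\). Otherwise \(\log(1+\omega(\theta))\geq\omega(\theta)/T^2\), so the right side is at least \((1-1/T)\log(1+\omega(\theta))\).

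In the latter case, write \(s=\theta-\theta_3\). Then \(\omega(\theta)\geq\Omega(\theta_3)e^{s/2}\). Since \(\log(1+\Omega(\theta_3)e^{s/2})\) is convex in \(s\),
\[
\log(1+\omega(\theta))\geq\frac{\Omega(\theta_3)}{1+\Omega(\theta_3)}\Bigl(1+\frac s2\Bigr)
\geq(1-o(1))\,\rho H(\theta_3)\Bigl(1+\frac s2\Bigr).
\]
Finally, \(H(\theta_3)\geq2\), so \(H(\theta_3)(1+s/2)\geq H(\theta_3)+s\geq H(\theta)\). This proves \eqref{eq:goal} for every type.
\end{proof}

\begin{remark}
Consider the three-state information structure in the proof of Theorem~\ref{thm:proper}. Some menu gives every type in \((0,T]\) at least a fraction \((1-o(1))(\log T)/T\) of the optimum. Every rule that is proper for all these types gives some type at most a fraction \(60e^{-\alpha T}\). The exponential separation thus occurs within a single instance. The revelation principle still applies, but the agent must be allowed to report risk aversion as well as a belief.
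\end{remark}

\section{Conclusion}
\label{sec:conclusion}
With lottery payments, knowledge of a CARA agent's coefficient is unnecessary for two states. From three states onwards, its absence has an unbounded worst-case price. We have determined the exponential rate of this price for proper rules, and its leading term for menus. Our upper bounds rely on lotteries, so the corresponding price for deterministic menus is not settled here. It would also be useful to know how the two prices depend on a lower bound for the prior probabilities, since our hard instances contain very rare states.

\section*{Generative AI Statement}
This paper was written by Claude, an AI system. The proofs have not been independently checked.

\begin{thebibliography}{99}

\bibitem[Allen(1987)]{Allen1987}
F.~Allen.
Discovering personal probabilities when utility functions are unknown.
\emph{Management Science}, 33(4):542--544, 1987.

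\bibitem[Chambers et~al.(2019)]{ChambersHealyLambert2019}
C.~P. Chambers, P.~J. Healy, and N.~S. Lambert.
Proper scoring rules with general preferences: A dual characterization of optimal reports.
\emph{Games and Economic Behavior}, 117:322--341, 2019.

\bibitem[Chen and Yu(2021)]{ChenYu2021}
Y.~Chen and F.-Y. Yu.
Optimal scoring rule design under partial knowledge.
arXiv:2107.07420, 2021.

\bibitem[Diamond and Stiglitz(1974)]{DiamondStiglitz1974}
P.~A. Diamond and J.~E. Stiglitz.
Increases in risk and in risk aversion.
\emph{Journal of Economic Theory}, 8(3):337--360, 1974.

\bibitem[Gneiting and Raftery(2007)]{GneitingRaftery2007}
T.~Gneiting and A.~E. Raftery.
Strictly proper scoring rules, prediction, and estimation.
\emph{Journal of the American Statistical Association}, 102(477):359--378, 2007.

\bibitem[Hammond(1974)]{Hammond1974}
J.~S. Hammond.
Simplifying the choice between uncertain prospects where preference is nonlinear.
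\emph{Management Science}, 20(7):1047--1072, 1974.

\bibitem[Hossain and Okui(2013)]{HossainOkui2013}
T.~Hossain and R.~Okui.
The binarized scoring rule.
\emph{Review of Economic Studies}, 80(3):984--1001, 2013.

\bibitem[Jullien et~al.(2007)]{JullienSalanieSalanie2007}
B.~Jullien, B.~Salani\'e, and F.~Salani\'e.
Screening risk-averse agents under moral hazard: Single-crossing and the CARA case.
\emph{Economic Theory}, 30(1):151--169, 2007.

\bibitem[Karni(2009)]{Karni2009}
E.~Karni.
A mechanism for eliciting probabilities.
\emph{Econometrica}, 77(2):603--606, 2009.

\bibitem[Lambert(2011)]{Lambert2011}
N.~S. Lambert.
Probability elicitation for agents with arbitrary risk preferences.
Working paper, 2011.

\bibitem[Li et~al.(2025)]{LiHartlineShanWu2025}
Y.~Li, J.~D. Hartline, L.~Shan, and Y.~Wu.
Optimization of scoring rules.
arXiv:2007.02905, revised 2025. An earlier version appeared at the ACM Conference on Economics and Computation, 2022.

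\bibitem[Liu and Saona(2026)]{LiuSaona2026}
Y.~Liu and R.~Saona.
Proper and optimal scoring rules for risk-averse agents.
arXiv:2611.30563, 2026.

\bibitem[Miller et~al.(2013)]{MillerWagnerZeckhauser2013}
N.~Miller, A.~F. Wagner, and R.~J. Zeckhauser.
Solomonic separation: Risk decisions as productivity indicators.
\emph{Journal of Risk and Uncertainty}, 46:265--297, 2013.

\bibitem[Savage(1971)]{Savage1971}
L.~J. Savage.
Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association}, 66(336):783--801, 1971.

\bibitem[Smith(1961)]{Smith1961}
C.~A.~B. Smith.
Consistency in statistical inference and decision.
\emph{Journal of the Royal Statistical Society, Series B}, 23(1):1--25, 1961.

\end{thebibliography}

\end{document}
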